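# A Global β-Threshold for Posterior Collapse in Dirichlet β-VAEs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a symmetric Dirichlet β-VAE with a linear Gaussian decoder, posterior collapse is known to be a local minimum once β exceeds a spectral threshold $\beta_c$. We study when it is the global minimum. We determine the least β that makes collapse globally optimal for every data distribution with a given covariance. The answer $\beta_\star$ is the top covariance eigenvalue over the noise variance, times a factor given by a two-variable maximization. It is exact for all simplex sizes $K$ and prior concentrations $a$ outside a bounded set, and correct up to an absolute constant everywhere. For fixed $a$, the ratio $\beta_\star/\beta_c$ grows linearly in $K$. For $K=2$ and $a\ge4$, the two thresholds coincide. We also treat the critical value left undecided by the local theory: for $K\ge3$ and data skewed along a leading principal direction, collapse is not a local minimum at $\beta_c$, and the global transition is discontinuous.

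## 1 Introduction

A variational autoencoder balances reconstruction error against the KL divergence from its encoder to a prior (Kingma and Welling, 2014). When the weight β of this divergence (Higgins et al., 2017) is large, the best encoder may return the prior on every input. This is posterior collapse.

For linear models with Gaussian latent variables, the global picture is known. Lucas et al. (2019) relate the objective to probabilistic PCA. Wang and Ziyin (2022) find its global minima, with complete collapse at $\beta=\lambda_{\max}(\Sigma)/\sigma^2$, where $\Sigma$ is the data covariance and $\sigma^2$ the decoder variance. Dang et al. (2024) treat conditional and hierarchical models, and Li et al. (2026) recover the same scale from a stability analysis of nonlinear Gaussian models.

Dirichlet latent variables are used when the code represents proportions (Joo et al., 2020; Mantripragada and Qureshi, 2024). For the prior $\mathrm{Dir}(a\mathbf 1)$ on $K$ coordinates, Doutsas and Figliuzzi (2026a, Theorem 2) prove that collapse changes from a saddle to a local minimum at

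$$\beta_c=\frac{\lambda_{\max}(\Sigma)}{\sigma^2}\,g_K(a),\qquad g_K(a)=\frac{Ka+1}{Ka^2\psi_1(a)},$$

where $\psi_1$ is the trigamma function. Their subsequent work (2026b) extends this to general latent families, likelihoods and regularizers. Both results concern uniformly small encoder perturbations, and both leave $\beta=\beta_c$ undecided.

This paper gives the global counterpart in the Dirichlet model. The factor $g_K(a)$ is the largest ratio of squared mean displacement to KL cost among posteriors infinitesimally close to the prior. We show that the global threshold is governed by the supremum $G_K(a)$ of that ratio over all Dirichlet posteriors:

$$\beta_\star=\frac{\lambda_{\max}(\Sigma)}{\sigma^2}\,G_K(a),\qquad G_K(a)\asymp\frac{K(Ka+1)}{Ka+\log K}.$$

For fixed $a$, the local factor decreases with $K$, whereas $G_K(a)/K$ tends to approximately $0.2036$.

Several ingredients have precedents. If all distributions are allowed as posteriors, the ratio defining $G_K$ is a sub-Gaussian variance proxy, by the duality of Bobkov and Götze (1999). Marchal and Arbel (2017) study such proxies for Beta and Dirichlet laws. A bound on mean displacement does not suffice here, because an encoder can also gain by shrinking the latent covariance. Our treatment of this effect refines a transport-entropy argument (Talagrand, 1996), in the moment form of Gelbrich (1990). Our rare-event lower bound is analogous to the one used for strong data processing constants (Anantharam et al., 2013). Third moments are a known cause of first-order transitions in low-rank estimation (Lesieur et al., 2017), and Ghorbani et al. (2019) study a related instability in topic models.

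## 2 A global collapse threshold for Dirichlet β-VAEs

**Problem setup.** Let $Y\in\mathbb R^D$ have law $P_Y$, mean $\bar y$ and covariance $\Sigma\neq0$. Fix $K\ge2$, $a>0$ and $\sigma^2>0$. An encoder is any measurable map $\gamma:\mathbb R^D\to(0,\infty)^K$, and $Z\mid Y\sim\mathrm{Dir}(\gamma(Y))$. With $\kappa(\gamma)=\mathrm{KL}(\mathrm{Dir}(\gamma)\,\|\,\mathrm{Dir}(a\mathbf 1))$, the objective is

$$\mathcal L_\beta(\gamma,W,b)=\frac{\mathbb E\|Y-WZ-b\|^2}{2\sigma^2}+\beta R,\qquad R=\mathbb E\,\kappa(\gamma(Y)).\tag{1}$$

We call $R$ the rate.

**Collapse regime.** The collapsed manifold $\mathcal M_{\rm coll}$ consists of the configurations with $\gamma(Y)=a\mathbf 1$ almost surely and $Wz+b=\bar y$ on the simplex. Their loss is $\mathcal L_{\rm coll}=\operatorname{tr}\Sigma/(2\sigma^2)$. Define

$$\beta_{\rm glob}(P_Y)=\inf\{\beta>0:\mathcal L_\beta\ge\mathcal L_{\rm coll}\text{ everywhere}\},\qquad \beta_{\sup}(\Sigma)=\sup_{\mathrm{Cov}(Y)=\Sigma}\beta_{\rm glob}(P_Y).$$

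Below $\beta_{\rm glob}$, some configuration beats collapse. Above it, $\mathcal L_\beta-\mathcal L_{\rm coll}\ge(\beta-\beta_{\rm glob})R$, and the set of global minimizers is exactly $\mathcal M_{\rm coll}$. Thus $\beta_{\sup}$ is the best global guarantee that can be computed from $\Sigma$. The local theorem gives $\beta_{\rm glob}\ge\beta_c$.

Finally, writing $s=\sum_k\gamma_k$, set

$$G_K(a)=\sup_{\gamma\ne a\mathbf 1}\frac{K(Ka+1)\,\|\gamma/s-\mathbf 1/K\|^2}{2\kappa(\gamma)},\qquad \beta_\star=\frac{\lambda_{\max}(\Sigma)}{\sigma^2}G_K(a).\tag{2}$$

**Theorem 1** (Global collapse threshold)**.** *There are absolute constants $K_0$ and $C_0$ with the following properties.*

*(i) Exact threshold. The equality $\beta_{\sup}(\Sigma)=\beta_\star$ holds in each of these cases:*

- *(a) $K\ge50$ and $a\ge1$;*
- *(b) $3\le K\le49$ and $Ka\ge2000$;*
- *(c) $K=2$ and $a\ge4$, where moreover $\beta_{\rm glob}(P_Y)=\beta_\star=\beta_c$ for every $P_Y$;*
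- *(d) $K\ge K_0$ and any $a>0$.*

*(ii) All parameters. For every $K\ge2$ and $a>0$, we have $\beta_\star\le\beta_{\sup}(\Sigma)\le C_0\beta_\star$. If $a>1/2$, then also*

$$\beta_{\sup}(\Sigma)\le\beta_\star+\frac{a}{2a-1}\frac{\lambda_{\max}(\Sigma)}{\sigma^2}.$$

*Proof sketch.* An encoder that leaves the prior only on a rare event gives the lower bound. For the upper bound, we minimize over the decoder and bound the reconstruction gain by a sum of squared canonical correlations. We then reduce the resulting matrix inequality to conditions on a single posterior. A posterior with large KL cost satisfies them even if its covariance is discarded. For the remaining posteriors, the slack in (2) pays for the loss of covariance. Appendix A.3 gives the full proof. □

The next result describes the transition for a fixed data distribution.

**Theorem 2** (Rate barrier and critical case)**.**

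*(i) For every $\beta_1>\beta_c$ there is $R_0>0$ such that $\mathcal L_\beta>\mathcal L_{\rm coll}$ for all $\beta\ge\beta_1$, all decoders, and all encoders with $0<R\le R_0$.*

*(ii) Let $K\ge3$ and $\mathbb E\|Y\|^3<\infty$. Suppose that $\mathbb E\langle e_{\max},Y-\bar y\rangle^3\ne0$ for some top unit eigenvector $e_{\max}$ of $\Sigma$. Then at $\beta=\beta_c$ no point of $\mathcal M_{\rm coll}$ is a local minimum, even in the $L^\infty$ topology on encoders, and $\beta_{\rm glob}(P_Y)>\beta_c$.*

*Proof sketch.* At small rate, posteriors far from the prior occur rarely and contribute a negligible gain, which gives (i). At $\beta_c$, the quadratic term vanishes along the leading direction. The cubic term is proportional to the data skewness times $\sum_kv_k^3$, where $v$ is the direction of motion in the simplex. For $K\ge3$ it can be made negative. See Appendix A.4. □

Under the hypotheses of (ii), choose $\beta_1\in(\beta_c,\beta_{\rm glob})$. For $\beta_1\le\beta<\beta_{\rm glob}$, collapse is a suboptimal local minimum, and every better configuration has rate above $R_0$. Past $\beta_{\rm glob}$, the optimal rate is zero. The transition is therefore discontinuous.

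It remains to evaluate $G_K(a)$.

**Proposition 1** (Size of the global factor)**.**

*(i) The supremum in (2) reduces to two variables:*

$$G_K(a)=\sup_{u>v>0}\frac{(K-1)(Ka+1)}{2\kappa(u,v,\dots,v)}\left(\frac{u-v}{u+(K-1)v}\right)^2.\tag{3}$$

*(ii) Up to absolute constants, $G_K(a)\asymp K(Ka+1)/(Ka+\log K)$. For $K\ge3$ and $a\ge1$,*

$$G_K(a)\ge0.18\,(K+3)\frac{Ka+1}{Ka+6}.\tag{4}$$

*(iii) For fixed $a$ and $K\to\infty$,*

$$\frac{G_K(a)}K\to c_\star:=\max_{0<\delta<1}\frac{\delta^2}{-2\log(1-\delta)}\approx0.2036.$$

*(iv) We always have $G_K(a)\ge g_K(a)$, strictly if $K\ge3$.*

*Proof sketch.* At fixed total concentration, the best trade-off between displacement and KL cost raises one coordinate and leaves the others equal. The estimates follow by testing such posteriors and bounding $\kappa$ from below. See Appendix A.2. □

Table 1: Local and global thresholds for the objective (1).

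| | Local (Doutsas and Figliuzzi, 2026a) | Global (this paper) |
|---|---|---|
| Competitors | Uniformly small perturbations | All encoders and linear decoders |
| Factor multiplying $\lambda_{\max}(\Sigma)/\sigma^2$ | $g_K(a)<1$ | $G_K(a)$ |
| Fixed $a$, $K\to\infty$ | $g_K(a)\to1/(a\psi_1(a))$ | $G_K(a)\sim c_\star K$ |
| At $\beta=\beta_c$ | Undecided | Global minimum if $K=2$, $a\ge4$; not a local minimum if $K\ge3$ and the data are skewed |

## 3 Examples

**Three components.** Take $K=3$ and $a=1$, so that $g_3(1)=8/\pi^2$. Since $\kappa(4,1,1)=\log10-27/20$, Eq. (3) gives $G_3(1)>1.049$. Hence collapse is suboptimal for some data at $\beta=1.29\,\beta_c$.

**Fifty components.** For $K=50$ and $a=1$, the threshold $\beta_\star$ is exact. Here $g_{50}(1)<0.621$, while (4) gives $G_{50}(1)>8.64$. Thus $\beta_\star>13.9\,\beta_c$.

**Two components with a sparse prior.** As $a\to0$, we have $g_2(a)\to1/2$, whereas Eq. (14) below gives $\liminf G_2(a)\ge1/(2\log2)$. The identity $\beta_\star=\beta_c$ in case (c) therefore needs a lower bound on $a$.

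## 4 Limitations

The equality $\beta_{\sup}=\beta_\star$ remains open on a bounded set of pairs $(K,a)$, including $(3,1)$. There we prove the bounds of Theorem 1(ii). We have not computed $K_0$ or $C_0$.

The threshold is a worst case over data with a given covariance. Our lower bound uses rare outliers, so a particular dataset may collapse much closer to $\beta_c$, as in the experiments of Doutsas and Figliuzzi (2026a). The results concern the objective with a linear decoder and make no claim about which minimum a training algorithm reaches.

## 5 Conclusion

Outside a bounded parameter set, the sharp covariance-based threshold for global collapse is $\lambda_{\max}(\Sigma)G_K(a)/\sigma^2$. It equals the local threshold for two components with $a\ge4$, and exceeds it by a factor of order $K$ at fixed prior concentration. With at least three components and skewed data, local stability strictly precedes global optimality.

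## A Proofs of the theoretical results

### A.1 Dirichlet preliminaries

**Notation.** Write $d=K-1$, $s_0=Ka$, $L=\log K$, $\lambda=\lambda_{\max}(\Sigma)$, $g=g_K(a)$ and $G=G_K(a)$. The symbol $\lesssim$ hides an absolute constant.

For a parameter $\gamma$ with sum $s$, put $x=K\gamma/s$. In estimates on a single parameter, symmetry lets us assume $x_1\ge\dots\ge x_K$. Define

$$t=\max(1,s/s_0),\qquad \tau=1-\frac1t,\qquad \nu=\frac{s_0+1}{s_0t+1}\in[1/t,1],\qquad \delta=\frac{x_1-1}{d}\in[0,1),$$

$$\ell(w)=\log w+\frac1w-1,\qquad H=\sum_k\ell(1/x_k)=-\sum_k\log x_k.$$

Comparing derivatives on either side of $w=1$ gives, for $w>0$,

$$\ell(w)\ge\frac{(w-1)^2}{2\max(w,1)^2},\qquad \ell(1/w)\ge\frac{3(w-1)^2}{2(1+2w)},\qquad 2(1-\sqrt w)_+^2\le\min\{\ell(w),\ell(1/w)\}.\tag{5}$$

**Whitened moments.** Let $X=\sqrt{K(s_0+1)}\,(Z-\mathbf 1/K)$. It takes values in $\mathcal T=\mathbf 1^\perp$, and all latent covariances are viewed as operators on $\mathcal T$. Under $\mathrm{Dir}(\gamma)$, its mean and covariance are

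$$\mu=\sqrt{\frac{s_0+1}{K}}\,(x-\mathbf 1),\qquad V=\frac{s_0+1}{s+1}A_x\succeq\nu A_x,\qquad A_x=\operatorname{Diag}(x)-\frac{xx^\top}{K}.\tag{6}$$

At the prior, $\mu=0$ and $V=I$. Since $A_x\mathbf 1=0$, rank-one interlacing shows that the eigenvalues of $A_x$ on $\mathcal T$ satisfy $x_j\ge\alpha_j\ge x_{j+1}$ for $1\le j\le d$. Also $\operatorname{tr}A_x=d-\|x-\mathbf 1\|^2/K$. The second inequality in (5) gives

$$\|x-\mathbf 1\|^2\le\frac{1+2x_1}{3}\,2H,\qquad \|\mu\|^2\le\Big(1+\frac1{s_0}\Big)\frac{1+2x_1}{3}\,2aH.\tag{7}$$

**Trigamma identities.** Recall that $\psi_1(y)=\int_0^\infty h(\rho)e^{-y\rho}d\rho$ with $h(\rho)=\rho/(1-e^{-\rho})$. We have $h(0)=1$, $h'(0)=1/2$, $h'(\infty)=1$, and

$$h''(\rho)=\frac{(\rho/2)\coth(\rho/2)-1}{2\sinh^2(\rho/2)}\in(0,1/6].$$

Two integrations by parts show that $\theta(y):=y^2\psi_1(y)-y=\frac12+\int_0^\infty h''(\rho)e^{-y\rho}d\rho$. Thus $\theta$ decreases from $1$ to $1/2$.

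Put $\phi(y)=\int_a^y(w-a)\psi_1(w)\,dw$ and $n=ah-h'$. One integration by parts gives

$$\phi'(y)=1-\int_0^\infty n(\rho)e^{-y\rho}d\rho,\qquad \phi''(y)=\int_0^\infty\rho\,n(\rho)e^{-y\rho}d\rho.\tag{8}$$

For a function $f$, define

$$\mathcal I[f]=\sum_k\int_a^{\gamma_k}(y-a)f(y)\,dy-\int_{s_0}^s(y-s_0)f(y)\,dy.$$

The gradient formula $\partial_k\kappa=(\gamma_k-a)\psi_1(\gamma_k)-(s-s_0)\psi_1(s)$ (Doutsas and Figliuzzi, 2026a, proof of Lemma 1) shows that $\kappa=\mathcal I[\psi_1]$. In particular, for a unit vector $v\in\mathcal T$ and $\gamma=a\mathbf 1+\epsilon v$,

$$\mu=\sqrt{g\psi_1(a)}\,\epsilon v,\qquad \kappa=\frac{\psi_1(a)}2\epsilon^2+\frac{\psi_2(a)}3\epsilon^3\sum_kv_k^3+O(\epsilon^4),\tag{9}$$

where $\psi_2=\psi_1'<0$.

**Lemma 1** (Lower bounds on the Dirichlet KL)**.** *Let $\ell_1=\ell(x_1)$ and $\ell_k=\ell(tx_k)$ for $k\ge2$. Then*

$$2\kappa\ge(2a-1)H+d\,\ell(t),\tag{10}$$

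$$2\kappa\ge2aH+\sum_k\ell_k.\tag{11}$$

*Proof.* We first show that $\mathcal I[f]\ge0$ if $f\ge0$ and $yf(y)$ is nonincreasing. Put $\Delta=\gamma-a\mathbf 1$, $\gamma^\rho=a\mathbf 1+\rho\Delta$ and $s^\rho=\sum_k\gamma_k^\rho$. Then

$$\mathcal I[f]=\int_0^1\rho\Big[\sum_k\Delta_k^2f(\gamma_k^\rho)-\Big(\sum_k\Delta_k\Big)^2f(s^\rho)\Big]d\rho.$$

The bracket is nonnegative by Cauchy–Schwarz, because $f(\gamma_k^\rho)\ge s^\rho f(s^\rho)/\gamma_k^\rho$.

Apply this to $f(y)=(\theta(y)-1/2)/y^2$. Direct integration gives $\mathcal I[1/y]=aH$ and $\mathcal I[1/y^2]=J(s/s_0)$, where

$$J(w)=\sum_k\ell(wx_k)-\ell(w)=d\,\ell(w)-H+\frac1w\sum_k\Big(\frac1{x_k}-1\Big).$$

The last sum is nonnegative, so $J$ decreases on $(0,1]$. Hence $2\kappa\ge2aH+J(t)$. The second expression for $J$ gives (10). The first gives (11), since $\ell(tx_1)-\ell(t)=\log x_1-(1-1/x_1)/t\ge\ell(x_1)$. □

By (5) and (11),

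$$aH\le\kappa,\qquad x_1\le e^{1+2\kappa},\qquad \sum_{k\ge2}(1-\sqrt{tx_k})_+^2\le\kappa.\tag{12}$$

**Lemma 2** (Displacement and loss of covariance)**.** *Let $\mathcal D=\operatorname{tr}(I-V^{1/2})_+^2$. Then:*

1. *$\sqrt{2\mathcal D}\le\sqrt H+\sqrt{d\,\ell(t)}$ and $\sqrt{\mathcal D}\le\sqrt\kappa+\sqrt d\,\tau$;*
2. *$\|x-\mathbf 1\|^2+d\tau^2\lesssim x_1^2\kappa$;*
3. *$\tau\lesssim K^{-1/4}\sqrt\kappa+x_1\kappa/(KL)$, $\ \tau^2\lesssim\kappa/L$, and $\|x-\mathbf 1\|^2\lesssim K^2\kappa/L$.*

*Proof.* By (6) and interlacing, $\mathcal D\le\sum_{k\ge2}(1-\sqrt{x_k/t})_+^2$. The quantity $(1-\sqrt{x_k/t})_+$ is bounded both by $(1-\sqrt{x_k})_++(1-t^{-1/2})$ and by $(1-\sqrt{tx_k})_++\tau$. The triangle inequality, (5) and (12) give part 1.

Set $\zeta_1=x_1-1$ and $\zeta_k=x_k-1/t$ for $k\ge2$. Then $\sum_k\zeta_k=d\tau$, so $d\tau^2\le2\|\zeta\|^2$ and $\|x-\mathbf 1\|\le\|\zeta\|+\sqrt d\,\tau\lesssim\|\zeta\|$. By (5), $\zeta_k^2\le2\max(x_k,1)^2\ell_k$. Together with (11), this proves part 2.

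Let $S=\{k:x_k>K^{1/4}\}$. For $k\in S$, we have $\ell_k\ge\ell(K^{1/4})\gtrsim L$ and $|\zeta_k|\le x_1\le K$. Thus $|S|\lesssim\kappa/L$, while $\sum_{k\notin S}\zeta_k^2\le4\sqrt K\kappa$. It follows that

$$d\tau\le2K^{3/4}\sqrt\kappa+x_1|S|,\qquad \|\zeta\|^2\lesssim K^2\kappa/L.$$

These give the first and third bounds in part 3. The second follows from the first if $\kappa\le L$, and from $\tau\le1$ otherwise. □

Sparse priors require a bound with the exact coefficient of $\log K$.

**Lemma 3** (Cost of approaching a vertex)**.** *Suppose $\delta>0$ and put $\omega=s(1-\delta)/s_0$. For every $\Omega\ge1$,*

$$\kappa\ge L+2\log\delta+\ell\big(\min(\omega,\Omega)/\delta\big)-\Omega s_0-s_0^2.$$

*Proof.* Put $\gamma'=s-\gamma_1=\omega da$. Data processing under $Z\mapsto Z_1$ gives

$$\kappa\ge\kappa_B:=\mathrm{KL}\big(\mathrm{Beta}(\gamma_1,\gamma')\,\|\,\mathrm{Beta}(a,da)\big).$$

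At fixed $\gamma_1/s$, the gradient formula gives

$$s\,\partial_s\kappa_B=(1-a/\gamma_1)\theta(\gamma_1)+(1-1/\omega)\theta(\gamma')-(1-s_0/s)\theta(s).$$

For $\omega\ge1$ this is nonnegative, because $a/\gamma_1\le s_0/s\le1$ and $\theta(\gamma_1)\ge\theta(s)$. By decreasing $s$, we may therefore assume $\omega\le\Omega$.

Use $\psi_1(y)=y^{-2}+\psi_1(y+1)$ in the integral formula for $\kappa_B$. Since $x_1\ge K\delta$, the term $y^{-2}$ contributes

$$\ell(sx_1/s_0)+\ell(\omega)-\ell(s/s_0)\ge\log x_1+\log\omega+\frac\delta\omega-1\ge L+2\log\delta+\ell(\omega/\delta).$$

The other term contributes $F_a(\gamma_1)+F_{da}(\gamma')-F_{s_0}(s)$, where $F_\alpha(w)=\int_\alpha^w(y-\alpha)\psi_1(y+1)\,dy\ge0$. If $s\le s_0$, then $F_{s_0}(s)\le\psi_1(1)s_0^2/2\le s_0^2$. If $s>s_0$, then $\gamma_1>a$, and $y\psi_1(1+y)\le1$ gives

$$F_{s_0}(s)\le\int_0^{s-s_0}y\,\psi_1(1+a+y)\,dy\le F_a(\gamma_1)+\gamma'\le F_a(\gamma_1)+\Omega s_0.\qquad\square$$

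### A.2 Proof of Proposition 1

**Test posteriors.** For $0<\delta<1$, let $\gamma^\delta=(a+s_0\delta/(1-\delta),a,\dots,a)$. Then $t=1/(1-\delta)$, $x_1=1+d\delta$ and $H=K\log t-\log(tx_1)$. Since $0<\theta\le1$, we have $\kappa=aH+\mathcal I[\theta(y)/y^2]\le aH+\ell(tx_1)$. Hence

$$\|\mu\|^2=d(s_0+1)\delta^2,\qquad \kappa\le s_0\log t+(1-a)\log(tx_1).\tag{13}$$

We also record a sharper estimate for bounded $s_0$. Choose $\delta$ so that $s=4(1+s_0)$. Then $(1+s_0)\delta^2\ge1+s_0/2$. Splitting $\psi_1$ as in Lemma 3,

$$\kappa=\ell(tx_1)-\ell(t)+\int_0^{s-s_0}y\,[\psi_1(1+a+y)-\psi_1(1+s_0+y)]\,dy\le L+\tfrac12|\psi_2(1)|s_0s^2.$$

Therefore

$$\frac{2G}d\ge\frac{1+s_0/2}{L+8|\psi_2(1)|\,s_0(1+s_0)^2}.\tag{14}$$

*Proof of (ii).* By (7) and (12), $\|x-\mathbf 1\|^2\le2K^2\kappa/s_0$. Combining this with Lemma 2(3) and (6) gives $G\lesssim K(s_0+1)/(s_0+L)$. Taking $\delta=1/2$ in (13) gives

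$$G\ge\frac{d(s_0+1)}{8[s_0\log2+(1-a)\log(K+1)]},$$

which proves the matching lower bound.

For $K\ge3$, we have $\log_2(K+1)\ge4K/(K+3)$. Indeed, equality holds at $K=3$, and the derivatives are ordered because $(K+3)^2\ge9(K+1)$. For $a\ge1$, the bracket above is therefore at most

$$s_0\log2\,\frac{d+4/a}{K+3}\le\frac{d(s_0+6)\log2}{K+3}.$$

Since $1/(8\log2)>0.18$, this proves (4).

*Proof of (i).* We use an equal-variable argument (cf. Cîrtoaje, 2007). The function $h'/h=1/\rho-1/(e^\rho-1)$ decreases strictly to zero, since its derivative is $-\rho^{-2}+(2\sinh(\rho/2))^{-2}$. So there is $\rho_0\ge0$ with $(\rho-\rho_0)n(\rho)>0$ for all positive $\rho\ne\rho_0$. By (8), $\phi'''+\rho_0\phi''<0$. In particular, $\phi'''<0$ wherever $\phi''>0$.

Let $G'\in(0,\infty)$ be the right side of (3). At fixed $s$, minimizing $2G'\kappa-\|\mu\|^2$ amounts to minimizing $\sum_kF(\gamma_k)$, where $F(y)=\phi(y)-\eta y^2/2$ for some $\eta>0$. A minimizer with positive coordinates exists because $F(0+)=\infty$. At any zero of $F''$ we have $F'''<0$. Hence $F''$ has at most one zero and is negative after it.

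All the values $F'(\gamma_k)$ agree at a minimizer. By Rolle's theorem, its coordinates take at most two values. If there are two, then $F''<0$ at the larger one. That value occurs only once, since otherwise separating two such coordinates would lower the sum. The minimizer is thus $(u,v,\dots,v)$ with $u\ge v$, where $2G'\kappa-\|\mu\|^2\ge0$. This gives $G\le G'$, and the reverse inequality is immediate.

*Proof of (iii).* Eq. (13) gives $\liminf G/K\ge c_\star$. For the upper bound, part (i) lets us take $x=(1+d\delta,1-\delta,\dots,1-\delta)$. Then $\kappa\ge aH\ge a[-d\log(1-\delta)-L]$. Thus $\|\mu\|^2/(2\kappa)\le(c_\star+o(1))K$ uniformly for $\delta\ge1/10$. For $\delta<1/10$, Eq. (7) bounds this ratio by $(1/15+o(1))K$, which is smaller.

*Proof of (iv).* Letting $\epsilon\to0$ in (9) gives $G\ge g$. If $K\ge3$, take $v$ to be a positive multiple of $(d,-1,\dots,-1)$. Then $\sum_kv_k^3>0$, so the ratio exceeds $g$ for small $\epsilon>0$. □

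### A.3 Proof of Theorem 1: Global collapse threshold

The proof has four steps.

1. We eliminate the decoder (Lemma 4).
2. We reduce upper bounds on $\beta_{\sup}$ to conditions on one posterior (Lemma 5).
3. We prove the bounds of part (ii).
4. We verify the conditions with the sharp constant in cases (a)–(d).

For an encoder, regard $\mu$ and $V$ as functions of $Y$, and define

$$B=\mathrm{Cov}(\mu),\qquad M=\mathrm{Cov}(X)=B+\mathbb EV\succ0,\qquad C=\mathbb E[(Y-\bar y)\mu^\top].$$

Encoders with infinite rate have infinite loss and can be ignored.

**Lemma 4** (Decoder-profiled objective)**.** *For every encoder,*

$$\min_{W,b}\mathcal L_\beta=\mathcal L_{\rm coll}+\beta R-\frac{\operatorname{tr}(CM^{-1}C^\top)}{2\sigma^2},\qquad \operatorname{tr}(CM^{-1}C^\top)\le\lambda\operatorname{tr}(BM^{-1}).\tag{15}$$

*Proof.* Least squares gives the optimal decoder $\bar y+CM^{-1}(X-\mathbb EX)$ and the stated minimum. For a unit vector $e$ and $v\in\mathcal T$, Cauchy–Schwarz gives $(e^\top Cv)^2\le\lambda\,v^\top Bv$. Thus $C^\top C\preceq\lambda B$. □

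**Lemma 5** (Pointwise certificate)**.** *Fix $\Lambda>0$ and $c\in(0,1]$, and put $\hat\kappa=2\Lambda\kappa/d$. For an operator $0\preceq U\preceq V$, define*

$$T=\Big(\frac{\operatorname{tr}U^{1/2}}d\Big)^2,\qquad Q=\frac{\|\mu\|^2+\operatorname{tr}U}d-T\ge0,\qquad N=T+(1-c)Q.$$

*Suppose that every $\gamma\in(0,\infty)^K$ satisfies at least one of the following conditions:*

- *(C1) $\|\mu\|^2\le2\Lambda\kappa$ and $(1-c)\hat\kappa\ge1$;*
- *(C2) $\|\mu\|^2+\mathcal D/c\le2\Lambda\kappa$;*
- *(C3) $\hat\kappa\ge Q+(1-\sqrt N)_+^2/c$, with $U=\nu A_x$;*
- *(C4) $c<1$ and $(1-c)\hat\kappa\ge\max(Q,1-T)$, with $U=\nu\min(A_x,I/t)$.*

*Here the minimum is applied to eigenvalues. Then $\beta_{\sup}(\Sigma)\le\Lambda\lambda/\sigma^2$.*

*Proof.* We first show that each condition provides an operator $0\preceq U\preceq V$ for which

$$\hat\kappa\ge r+\frac{(1-r)Q-rT}{1-cr}\qquad\text{for all }r\in[0,1).\tag{16}$$

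Under (C1), take $U=0$. Then $T=0$ and $Q\le\hat\kappa$, and

$$\hat\kappa-\frac{(1-r)\hat\kappa}{1-cr}=\frac{r(1-c)\hat\kappa}{1-cr}\ge r.$$

Under (C3), put $w=1-cr\in(0,1]$. The right side of (16) equals

$$Q+\frac{(1-w)(1-N/w)}c\le Q+\frac{(1-\sqrt N)_+^2}c.$$

Under (C2), take $U=\min(V,I)$. Then $\mathcal D/d=(\operatorname{tr}U/d-T)+(1-\sqrt T)^2$. As $N\ge T$ and $c\le1$, the inequality in (C3) holds for this $U$, and the preceding calculation applies.

Under (C4), the right side of (16) is at most $[(1-r)Q+r(1-T)]/(1-cr)$, which is at most $\max(Q,1-T)/(1-c)$.

Now fix an encoder, and choose $U$ according to the first condition that holds. This choice is measurable. Set $r=\operatorname{tr}(BM^{-1})/d\in[0,1)$. For $0<\eta<1$, let $M_\eta=B+(1-\eta)\mathbb EU+\eta\,\mathbb EV$, so that $0\prec M_\eta\preceq M$. Then

$$d(1-r)\ge d-\operatorname{tr}(BM_\eta^{-1})\ge\mathbb E\operatorname{tr}(UM_\eta^{-1})\ge\frac{d^2\,\mathbb ET}{\operatorname{tr}M_\eta}.$$

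The last step is the Cauchy–Schwarz inequality $(\operatorname{tr}U^{1/2})^2\le\operatorname{tr}(UM_\eta^{-1})\operatorname{tr}M_\eta$.

As $\eta\to0$, $\operatorname{tr}M_\eta$ tends to $\operatorname{tr}B+\mathbb E\operatorname{tr}U\le d\,\mathbb E(Q+T)$. Hence $(1-r)\mathbb EQ-r\,\mathbb ET\ge0$. Averaging (16) at this value of $r$ gives $r\le\mathbb E\hat\kappa$, that is, $\operatorname{tr}(BM^{-1})\le2\Lambda R$. Lemma 4 concludes the proof. □

**Proof of (ii): lower bound.** Fix $\gamma\ne a\mathbf 1$, with whitened mean $\mu$ and cost $\kappa$. Let $e_{\max}$ be a top unit eigenvector of $\Sigma$, let $\chi$ be Bernoulli with parameter $\epsilon$, and set

$$Y=\sqrt\lambda\,\frac{\chi-\epsilon}{\sqrt{\epsilon(1-\epsilon)}}\,e_{\max}+Y'.$$

Here $Y'$ is centered, independent of $\chi$, and has covariance $\Sigma-\lambda e_{\max}e_{\max}^\top$. Then $\mathrm{Cov}(Y)=\Sigma$, and $\chi$ is a function of $Y$ because $Y'\perp e_{\max}$.

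Use the posterior $\mathrm{Dir}(\gamma)$ when $\chi=1$ and the prior otherwise. We get $R=\epsilon\kappa$ and $C=\sqrt{\lambda\epsilon(1-\epsilon)}\,e_{\max}\mu^\top$, and $M\to I$ as $\epsilon\to0$. By (15), $\beta_{\sup}\ge\lambda\|\mu\|^2/(2\sigma^2\kappa)$. Taking the supremum over $\gamma$ gives $\beta_{\sup}\ge\beta_\star$.

**Proof of (ii): upper bounds.** Use (C2) with $c=1$, recalling that $\|\mu\|^2\le2G\kappa$. Lemma 2 and Proposition 1(ii) give $\mathcal D\lesssim K\kappa/L\lesssim G\kappa$, so we may take $\Lambda=C_0G$. If $a>1/2$, Lemma 2(1), Cauchy–Schwarz and (10) give

$$\mathcal D\le\frac12\Big(\frac1{2a-1}+1\Big)\big[(2a-1)H+d\,\ell(t)\big]\le\frac a{2a-1}\,2\kappa.\tag{17}$$

We may then take $\Lambda=G+a/(2a-1)$.

**Proof of (i), case (a).** Take $\Lambda=G$ and $c=1/3$. By (4), $G\ge0.18(K-2)\ge8.64$. If (C1) fails, then $H\le\kappa<3d/(4G)<4.26$. Since $x_1-1-\log x_1\le H$ and $6.3-\log7.3>4.3$, we have $x_1<7.3$. By (7) and (17),

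$$\|\mu\|^2+3\mathcal D\le(1.02\cdot5.2+3)\,2\kappa\le2G\kappa.$$

Thus (C2) holds.

**Case (b).** Take $\Lambda=G$ and $c=2/3$, and put $j=K-2\in[1,47]$. By (4), $G\ge0.179(K+3)\ge1+0.074j$. Suppose that (C1) fails. Using $Kd/(K+3)\le j$, we get

$$H\le\frac{K\kappa}{s_0}\le\frac{3Kd}{2Gs_0}\le0.0042j.$$

By (5), $x_1-1\le\sqrt{2H}+4H/3\le0.098j$. Hence (7) gives $\|\mu\|^2\le2a(1+0.067j)H$. Lemma 2(1) gives $\mathcal D\le2H+\frac23d\,\ell(t)$, so

$$\|\mu\|^2+\mathcal D/c\le[2a(1+0.067j)+3]H+d\,\ell(t).$$

Now $aj\ge s_0/3>666$, so $0.014aj\ge4+0.074j$. Equivalently, the bracket is at most $(2a-1)(1+0.074j)$. By (10), the right side is at most $2G\kappa$, and (C2) holds.

**Case (c).** Take $\Lambda=g$ and $c=3/5$. Note that $g=(2a+1)/(2a+2\theta(a))\ge9/10$. Write $\gamma=y(1+u,1-u)$ with $0\le u<1$. For $a\ge4$, the bounds on $h$ give

$$n\ge7/2,\qquad 0<n'(\rho)\le a(1/2+\rho/6).$$

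By (8),

$$\kappa(\gamma)-\kappa(y\mathbf 1)=\int_0^\infty n(\rho/y)\,\frac{2(\cosh u\rho-1)}\rho\,e^{-\rho}d\rho\ge P(y)u^2+\frac74u^4,$$

where $P(y)=\int_0^\infty\rho\,n(\rho/y)e^{-\rho}d\rho=y^2\phi''(y)$. The function $P$ is decreasing, and $P(a)=a^2\psi_1(a)$. For $y>a$,

$$P(a)-P(y)\le\tau\int_0^\infty\rho^2\Big(\frac12+\frac\rho{6a}\Big)e^{-\rho}d\rho=\tau\Big(1+\frac1a\Big)\le\frac54\tau.$$

The bound $P(a)-P(y)\le\frac54\tau$ also holds for $y\le a$, where $\tau=0$.

Put $f(r)=-\log(1-r)-r$, so that $f(\tau)=\ell(t)$, and put $\tau'=(\tau-\frac52u^2)_+$. Since $f'(r)\ge r$,

$$f(\tau)-f(\tau')\ge\tfrac12(\tau^2-\tau'^2)\ge\tfrac52\tau u^2-\tfrac{25}8u^4.$$

By (10), $\kappa(y\mathbf 1)\ge f(\tau)/2$. Combining these estimates,

$$\kappa-a^2\psi_1(a)u^2\ge\tfrac12f(\tau)-\tfrac54\tau u^2+\tfrac74u^4\ge\tfrac12f(\tau').$$

For $U=\nu A_x$, we have $Q=(2a+1)u^2$ and $T=\nu(1-u^2)$. Multiplying the last display by $2g$ gives $\hat\kappa\ge Q+gf(\tau')$. Moreover,

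$$N\ge(1-\tau)(1-u^2)+\tfrac{18}5u^2\ge1-\tau'.$$

By (5), $(1-\sqrt N)_+^2/c\le\frac56f(\tau')\le gf(\tau')$. So (C3) holds for every $\gamma$, and $\beta_{\sup}\le\beta_c$. Both $\beta_\star$ and $\beta_{\rm glob}(P_Y)$ lie in $[\beta_c,\beta_{\sup}]$, which proves the claim.

**Case (d).** Take $\Lambda=G$, $\varepsilon=\min(s_0,1)$ and $c=\varepsilon/(6+\varepsilon)$. Suppose, for a contradiction, that there are triples $(K,a,\gamma)$ with $K\to\infty$ for which (C1)–(C4) all fail. We pass to subsequences freely, and asymptotic notation refers to this sequence. We may assume that $s_0$ either is bounded or tends to infinity.

If $s_0\to\infty$, Proposition 1(ii) gives $LG/d\to\infty$. If $s_0$ is bounded, we use (14). In either case, for large $K$,

$$(1+\varepsilon/3)\frac\kappa L\le\hat\kappa<1+\varepsilon/6,\tag{18}$$

where the upper bound is the failure of (C1). If $s_0\to\infty$, that upper bound also forces $\kappa=o(L)$.

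*Small cost: $\kappa=o(L)$.* We verify (C3). With $U=\nu A_x$, the quantity $\operatorname{tr}U-dT$ is $\nu$ times the sum of squared deviations of the $\sqrt{\alpha_j}$ from their mean. By interlacing, it is at most $\sum_j(\sqrt{\alpha_j}-1)^2\le2\|x-\mathbf 1\|^2$. Thus $dQ\le(a+3)\|x-\mathbf 1\|^2$.

Eqs. (7) and (12) give $a\|x-\mathbf 1\|^2\le2x_1\kappa$ and $x_1=K^{o(1)}$. With Lemma 2(2), we obtain

$$Q+\tau^2\lesssim x_1^2\kappa/K=o(1)\,\kappa/L.$$

In particular, $Q\to0$ and $\tau\to0$.

The formula for $\operatorname{tr}A_x$ and (6) give $T+Q\ge\nu$. Also $1-\nu\le\varepsilon(t-1)\le2\varepsilon\tau$ for large $K$. Therefore $(1-\sqrt N)_+\le(1-N)_+\le2\varepsilon\tau+cQ$. Since $c\ge\varepsilon/7$,

$$Q+\frac{(1-\sqrt N)_+^2}c\le Q+\frac{8\varepsilon^2\tau^2}c+2cQ^2\lesssim Q+\tau^2.$$

By (18), condition (C3) holds for large $K$, a contradiction.

We may now assume that $s_0$ is bounded and that $\kappa\ge\eta L$ for a fixed $\eta>0$. By (18), $\kappa\le L(1-\varepsilon/8)$. We will verify (C4).

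Put $v=\nu/t$. The $j$-th eigenvalue of $U=\nu\min(A_x,I/t)$ lies between $v\min(1,tx_{j+1})$ and $v$. By (12),

$$\frac1d\sum_{k\ge2}\min(1,\sqrt{tx_k})\ge1-\sqrt{\kappa/d}\to1.$$

We also have $1-\delta=\frac1d\sum_{k\ge2}x_k$ and $\|x-\mathbf 1\|^2\le K(x_1-1)=Kd\delta$. These facts give

$$T=(1-o(1))v,\qquad v\le(1+o(1))(1-\delta),\qquad Q\le(1+s_0)\delta+o(v).\tag{19}$$

*Large cost, $\delta\to0$.* Here $x_1/K\to0$, so Lemma 2(3) gives $\tau\to0$ and hence $v\to1$. By (19), $\max(Q,1-T)\to0$, while $(1-c)\hat\kappa\ge\kappa/L\ge\eta$. Thus (C4) holds for large $K$, a contradiction.

*Large cost, $\delta\ge\delta_0>0$.* Fix $\Omega\ge1$ with $\ell(\Omega)>2/\delta_0$. Since $s_0$ is bounded, $\Omega s_0+s_0^2=O(\varepsilon)$. Lemma 3 and $\kappa\le L(1-\varepsilon/8)$ give, for large $K$,

$$\ell\big(\min(\omega,\Omega)/\delta\big)+\frac{\varepsilon L}9\le2\log\frac1\delta\le\frac{2(1-\delta)}{\delta_0}.$$

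Consequently $\omega<\Omega$ and $s_0=\varepsilon=O((1-\delta)/L)$. It follows that $t\le\Omega/(1-\delta)$ and $s_0t\to0$. Hence $\nu\to1$ and $v\ge(1-o(1))(1-\delta)/\Omega$. By (19), for large $K$,

$$\max(Q,1-T)\le1-\frac{1-\delta}{2\Omega}.$$

On the other hand, (18) and Lemma 3 give

$$(1-c)\hat\kappa\ge\frac\kappa L\ge1-O\Big(\frac{1-\delta}L\Big).$$

So (C4) holds for large $K$, a contradiction.

No such sequence exists. Lemma 5 therefore applies with $\Lambda=G$ for all $a>0$ once $K$ exceeds an absolute constant. □

### A.4 Proof of Theorem 2

*Proof of (i).* By (15), it suffices to show that, uniformly over encoders,

$$\limsup_{R\to0}\frac{\operatorname{tr}(CM^{-1}C^\top)}{2R}\le\lambda g.$$

By convexity, the KL divergence from the marginal law of $Z$ to the prior is at most $R$. Since $X$ is bounded, Pinsker's inequality gives $M\to I$ uniformly as $R\to0$.

Pinsker's inequality also shows that $\kappa(\gamma)\to0$ forces $\mu\to0$ and $V\to I$, and hence $\Delta:=\gamma-a\mathbf 1\to0$ by (6). Let $P_{\mathcal T}$ be the orthogonal projection onto $\mathcal T$. As $\Delta\to0$,

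$$2\kappa=\psi_1(a)\|P_{\mathcal T}\Delta\|^2+\Big(\frac{\psi_1(a)}K-\psi_1(s_0)\Big)(\mathbf 1^\top\Delta)^2+o(\|\Delta\|^2),$$

and $\|\mu\|^2=(1+o(1))\,g\psi_1(a)\|P_{\mathcal T}\Delta\|^2$. The second coefficient in the display is positive, because $y\psi_1(y)=1+\theta(y)/y$ decreases strictly. Thus, for each $\eta>0$, there is $\kappa_0>0$ such that $\|\mu\|^2\le2(g+\eta)\kappa$ whenever $\kappa\le\kappa_0$.

The event $\mathcal E=\{\kappa(\gamma(Y))>\kappa_0\}$ has probability at most $R/\kappa_0$. Splitting $C$ over $\mathcal E$ and its complement, and using Cauchy–Schwarz,

$$\|C\|_F\le\sqrt{2\lambda(g+\eta)R}+\sqrt{2GR\;\mathbb E[\|Y-\bar y\|^2\mathbf 1_{\mathcal E}]}.$$

The last expectation tends to zero uniformly as $R\to0$, since $Y$ has a finite second moment. Letting $\eta\to0$ proves the claim.

*Proof of (ii).* Put $\xi=\langle e_{\max},Y-\bar y\rangle$. Since $K\ge3$, there is a unit vector $v\in\mathcal T$ with $\mathbb E\xi^3\sum_kv_k^3>0$. Fix any $\eta\in(0,a/2)$. For $\epsilon>0$, define

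$$\xi_\epsilon=\xi\,\mathbf 1_{\{\epsilon|\xi|\le\eta\}},\qquad \gamma(Y)=a\mathbf 1+\epsilon\xi_\epsilon v.$$

The finite third moment and dominated convergence give

$$\mathbb E\xi_\epsilon=o(\epsilon^2),\qquad \mathbb E\xi_\epsilon^2=\lambda+o(\epsilon),\qquad \mathbb E\xi_\epsilon^3\to\mathbb E\xi^3,\qquad \epsilon\,\mathbb E\xi_\epsilon^4\to0.$$

Here $s=s_0$, so $V=A_x$ is a quadratic polynomial in $\epsilon\xi_\epsilon$. It follows that $M=I+O(\epsilon^2)$. By (9),

$$\operatorname{tr}(CM^{-1}C^\top)\ge(1-O(\epsilon^2))(e_{\max}^\top Cv)^2=g\psi_1(a)\lambda^2\epsilon^2+o(\epsilon^3),$$

$$R=\frac{\psi_1(a)\lambda}2\epsilon^2+\frac{\psi_2(a)}3\epsilon^3\,\mathbb E\xi^3\sum_kv_k^3+o(\epsilon^3).$$

At $\beta_c=\lambda g/\sigma^2$, the quadratic terms in (15) cancel. For small $\epsilon$, we obtain

$$\min_{W,b}\mathcal L_{\beta_c}-\mathcal L_{\rm coll}\le\frac{\beta_c\psi_2(a)}3\epsilon^3\,\mathbb E\xi^3\sum_kv_k^3+o(\epsilon^3)<0.$$

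This encoder is within $\eta$ of the collapsed one in $L^\infty$. Its optimal decoder is obtained from any collapsed decoder by a change of size $O(\epsilon)$. As $\eta$ is arbitrary, no point of $\mathcal M_{\rm coll}$ is a local minimum at $\beta_c$. Finally, the rate is finite, so the same configuration beats collapse for some $\beta>\beta_c$. Hence $\beta_{\rm glob}(P_Y)>\beta_c$. □
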